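\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\fin}{\unskip\hfill$\bullet$}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\fin\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Energy}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{\bar{\varepsilon}}
\newcommand{\Bcap}{B_{\mathrm{cap}}}
\newcommand{\Ltrans}{\mathscr{L}}
\newcommand{\Modes}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{A Direct Proof of the Stability Test for Control Systems with Energy Harvesting Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

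\begin{abstract}
We give a short, self-contained proof of the stability test of Watkins, Gatsis, Nowzari and Pappas for a linear plant whose feedback comes from an energy harvesting sensor. The test concerns a fixed memoryless transmission policy, a finite-state Markov energy source, and i.i.d.\ zero-mean disturbances of finite variance. It says that the plant state is exponentially ultimately bounded in mean square, from every initial state of plant and sensor, exactly when a semidefinite program attains its lower bound. The original argument passes to the undisturbed plant and then invokes the stability theory of Markov jump linear systems. We work with the disturbed plant throughout, and obtain the two implications from the two sides of one elementary inequality. We also shorten the proof that greedy transmission stabilizes every stabilizable scalar plant, provided the closed-loop gain is stable or no larger in magnitude than the open-loop gain.
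\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy can close a feedback loop only when its supply allows. The plant therefore alternates at random between open and closed loop, and the battery correlates these alternations over time. Before deploying such a sensor, one would like a certificate that the loop is stable.

Watkins, Gatsis, Nowzari and Pappas provided such a certificate, first for scalar plants \cite{WatkinsCDC} and then for general linear plants with disturbances \cite{Watkins}. Their main result \cite[Theorem~1]{Watkins} views the loop as a Markov jump linear system (MJLS) and characterizes its stability under a memoryless policy by a semidefinite program. The proof has two stages. The first transfers stability between the disturbed and undisturbed plants \cite[Proposition~1]{Watkins}. The second cites the coupled Lyapunov criterion for an undisturbed MJLS.

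The second stage is classical \cite{JiChizeck,CostaFragoso,CostaBook}; see \cite{Xiao} for a recent operator-theoretic treatment. The shortest route to it that we know pairs the usual Lyapunov drift estimate with the converse construction of Lutz and Stilwell \cite[Lemma~8]{Lutz}, who take a finite sum of second-moment matrices as the certificate. Finite sums play a similar role in \cite{LeeDullerud,Geiselhart}. This route still leaves the first stage. As noted in \cite{Watkins}, standard results for a disturbed MJLS do not cover it, because the mode process need not be ergodic. The argument given there expands the solution into matrix products, passes to the recurrent modes, uses nonsingularity of the noise covariance, and cites the equivalence of asymptotic and exponential mean-square stability. It also has a gap when some modes are transient (Section~\ref{subsec:transient}).

\emph{Our main contribution} is a proof of the test that has no transfer stage and cites no stability theorem. In one time step, the disturbance adds to the mean of a nonnegative quadratic form an amount between zero and a constant. The upper bound shows that a certificate implies stability. The lower bound, applied from an initial state large enough to dominate the noise, shows that stability implies a certificate. The drift estimate and the finite sum are the known devices credited above. What we add is that both can be applied directly to the disturbed plant, so that the whole theorem takes about as long to prove as its undisturbed special case.

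The proof covers every plant dimension, every randomized memoryless policy, and every finite harvesting chain, including periodic and reducible ones. We make two conventions explicit: stability is required from every initial sensor state, and the program uses the exact transition probabilities of the mode process. Examples show that the test can fail without either one. Starting from a large initial state is also useful for the result on greedy transmission \cite[Theorem~2]{Watkins}, which we prove for scalar plants with $|A_c|\le|A_o|$ or $|A_c|<1$, where $A_c$ and $A_o$ are the closed- and open-loop gains.

\paragraph*{\textbf{Organization}}
Section~\ref{sec:problem} recalls the model. Section~\ref{sec:cert} states the test and the inequality behind it; the complete proofs are in Appendices~\ref{app:step} and~\ref{app:main}. Section~\ref{sec:policy} treats greedy transmission, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} offers closing comments. \fin

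\paragraph*{\textbf{Notation}}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\preceq$ for the semidefinite order. Families $R=(R_s)_{s\in\Modes}$ of symmetric $n\times n$ matrices are added and compared member by member. The family whose members all equal the identity $I$ is denoted by $\Id$. \fin

\section{Problem Statement}
\label{sec:problem}

We use the energy harvesting control system (EHCS) of \cite{Watkins}. Each random draw described below uses fresh randomness, independent of the other draws and of the initial condition.

\subsection{Plant Dynamics}

The state $x(t)\in\mathbb{R}^n$ obeys
\begin{equation}
\label{eq:plant}
x(t+1)=
\begin{cases}
A_cx(t)+\omega(t), & \gamma(t)=1;\\
A_ox(t)+\omega(t), & \gamma(t)=0,
\end{cases}
\end{equation}
where $\gamma(t)=1$ means that feedback arrives in slot $t$. The real matrices $A_c$ and $A_o$ are arbitrary, and we put $a\triangleq\max\{\|A_c\|,\|A_o\|\}$. The disturbances $\omega(t)$ are i.i.d., with mean zero and finite second moment matrix $W$. In \cite{Watkins}, $W$ is positive definite; we also allow it to be singular or zero.

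\subsection{Communication Channel}

In slot $t$ the sensor spends an integer amount of energy $\Energy(t)\ge0$. The slot is an \emph{attempt} if $\Energy(t)$ reaches a threshold $\thr$, and an attempt succeeds with probability $\lambda$. Thus, given $\Energy(t)=\eps$, the law of $\gamma(t)$ is
\begin{equation*}
\kappa(1|\eps)=\lambda\ind{\eps\ge\thr},\qquad \kappa(0|\eps)=1-\kappa(1|\eps).
\end{equation*}

\subsection{Harvesting, Battery and History Dynamics}

A latent Markov chain $\{L(t)\}$ on a finite set moves from $\ell$ to $\ell'$ with probability $\Ltrans(\ell',\ell)$. It supplies $H(t)=h(L(t))$ units of energy, where $h$ takes nonnegative integer values. Spending is constrained by $\Energy(t)\le B(t)+H(t)$. The battery level $B(t)\in\{0,\dots,\Bcap\}$ and the history bit $F(t)$ evolve by
\begin{equation}
\label{eq:battery}
\begin{aligned}
B(t+1)&=\min\{B(t)+H(t)-\Energy(t),\,\Bcap\},\\
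F(t+1)&=\ind{\Energy(t)\ge\thr}.
\end{aligned}
\end{equation}
We call $Y(t)\triangleq(B(t),L(t),F(t))$ the \emph{sensor state}.

\subsection{Transmission Policies}

A \emph{memoryless} policy draws $\Energy(t)$ from a law $u(\cdot|Y(t))$ that respects the spending constraint. A \emph{causal} policy may use everything observed before $\Energy(t)$ is chosen, including the plant states up to time $t$. Policies are memoryless except in Section~\ref{sec:policy}.

\subsection{Problem Statement}

We seek a direct proof of the criterion in \cite{Watkins} for the following property.

\begin{defn}[Stability]
\label{def:stable}
The EHCS is \emph{stable} under a policy, or mean-square exponentially ultimately bounded, if there are constants $\alpha\ge1$, $\xi\in(0,1)$ and $M\ge0$ with
\begin{equation}
\label{eq:stable}
\E\|x(t)\|^2\le\alpha\xi^t\,\E\|x(0)\|^2+M\Tr(W)
\end{equation}
for all $t\ge0$ and every random initial pair $(x(0),Y(0))$ with $x(0)$ square integrable. \fin
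\end{defn}

This is \cite[Definition~1]{Watkins}, which does not mention the initial sensor state. We quantify over it, as is customary for an MJLS; see also Remark~\ref{rem:initial}. For $W=0$, the definition is exponential mean-square stability of the undisturbed plant.

\section{Stability Certification}
\label{sec:cert}

Fix a memoryless policy $u$. The \emph{mode} is $S(t)\triangleq(Y(t),\gamma(t))$, and $\Modes$ is the finite set of all pairs $s=(y,\gamma)$ with $y=(b,\ell,f)$. Let $A_s=A_c$ if $\gamma=1$, and $A_s=A_o$ otherwise. The law of the channel outcome in sensor state $y$, and the law of the energy spent in mode $s$, are
\begin{equation*}
q(\gamma|y)\triangleq\sum_\eps u(\eps|y)\kappa(\gamma|\eps),\qquad
u_s^\eps\triangleq\frac{u(\eps|y)\kappa(\gamma|\eps)}{q(\gamma|y)}.
\end{equation*}
If $q(\gamma|y)=0$, the mode never occurs, and we set $u_s^\eps\triangleq u(\eps|y)$. For $s'=(y',\gamma')$ with $y'=(b',\ell',f')$, define
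\begin{equation}
\label{eq:psi}
\begin{aligned}
p(y'|s)&\triangleq\Ltrans(\ell',\ell)\sum_{\eps\to(b',f')}u_s^\eps,\\
\psi(s'|s)&\triangleq p(y'|s)\,q(\gamma'|y'),
\end{aligned}
\end{equation}
where the sum runs over the energies that lead from $y$ to $(b',f')$ under \eqref{eq:battery}.

In \cite{Watkins}, $\psi$ denotes the transition probabilities of $\{S(t)\}$, and Proposition~\ref{prop:step} below confirms that \eqref{eq:psi} gives them. It is formula~(8) of \cite{Watkins}, with the law $u_s^\eps$ conditioned on the whole mode, including $\gamma$. For a deterministic policy, $u_s^\eps$ is just $u(\eps|y)$. For a randomized policy the conditioning matters (Section~\ref{subsec:random}).

\begin{theorem}[Stability Test of Watkins et al.]
\label{thm:main}
Let $u$ be a memoryless policy and let $D>0$. The EHCS is stable under $u$ if and only if the semidefinite program
\begin{equation}
\label{eq:sdp}
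\begin{aligned}
&\text{minimize } v \text{ over } v\ge-D,\ R_s\succeq0\ (s\in\Modes),\\
&\text{s.t. } A_s^T\sum_{s'\in\Modes}\psi(s'|s)R_{s'}A_s-R_s\preceq vI\quad(s\in\Modes)
\end{aligned}
\end{equation}
has optimal value $-D$.
\end{theorem}

\begin{pf}
Given in Appendix~\ref{app:main}.
\end{pf}

To describe the argument, set
\begin{equation*}
\begin{aligned}
(\T R)_s&\triangleq A_s^T\sum_{s'\in\Modes}\psi(s'|s)R_{s'}A_s,\\
V_t(R)&\triangleq\E\big[x(t)^TR_{S(t)}x(t)\big].
\end{aligned}
\end{equation*}
Both are linear in $R$ and preserve order. The constraint in \eqref{eq:sdp} reads $\T R-R\preceq v\Id$, and the left side of \eqref{eq:stable} is $V_t(\Id)$. The two are linked by the fact that advancing time by one step amounts to applying $\T$, up to a bounded, nonnegative error.

\begin{prop}[One-Step Inequality]
\label{prop:step}
Under a memoryless policy, $\{S(t)\}$ is a Markov chain with transition probabilities $\psi$. If $x(0)$ is square integrable and $0\preceq R\preceq c\Id$, then for all $t\ge0$,
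\begin{equation}
\label{eq:step}
V_t(\T R)\;\le\;V_{t+1}(R)\;\le\;V_t(\T R)+c\Tr(W).
\end{equation}
\end{prop}

\begin{pf}
Given in Appendix~\ref{app:step}.
\end{pf}

Each half of Theorem~\ref{thm:main} iterates one half of \eqref{eq:step}. For a certificate $R$, the right half makes $V_t(R)$ contract up to a constant. The left half gives $V_0(\T^m\Id)\le\E\|x(m)\|^2$. For a stable system with $m$ and $x(0)$ large, this forces a power of $\T$ to shrink $\Id$, and the sum of the preceding powers is a certificate.

Since \eqref{eq:sdp} does not involve the disturbance, and the theorem allows $W=0$, the equivalence in \cite[Proposition~1]{Watkins} now follows from the theorem.

\begin{cor}[Removal of Disturbances]
\label{cor:noise}
Under a memoryless policy, the EHCS is stable if and only if it is stable with $\omega\equiv0$.
\end{cor}

\begin{remark}[Initial Conditions]
\label{rem:initial}
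The proof of necessity uses \eqref{eq:stable} only for deterministic $x(0)$. It is enough to know this bound from each fixed $Y(0)$, with constants depending on $Y(0)$: take the largest constants and average over $Y(0)$. It is also enough to know it for one law of $Y(0)$ with full support, since conditioning on $Y(0)$ costs a constant factor. In the other direction, the proof of sufficiency uses only \eqref{eq:step}, so it covers the MJLS with kernel $\psi$ started from any law of $S(0)$. All these readings of Definition~\ref{def:stable} are therefore equivalent. \fin
\end{remark}

\begin{remark}[Definite Certificates]
The certificate we construct satisfies $R\succeq2D\Id$. Theorem~\ref{thm:main} is thus unchanged if \eqref{eq:sdp} requires each $R_s$ to be positive definite. \fin
\end{remark}

\section{Transmission Policy Design}
\label{sec:policy}

This section is not needed for Theorem~\ref{thm:main}. Let $\thr$ be a positive integer. The \emph{greedy} policy $g$ spends $\thr$ whenever $B(t)+H(t)\ge\thr$, and spends nothing otherwise.

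\begin{theorem}[Greedy Transmission for Scalar Plants]
\label{thm:greedy}
Let $n=1$, and suppose that $|A_c|\le|A_o|$ or $|A_c|<1$. The EHCS is stable under some causal policy if and only if it is stable under $g$.
\end{theorem}

The hypothesis on the gains is absent from the statement of \cite[Theorem~2]{Watkins}, although the proof there relies on $|A_c|\le|A_o|$. It cannot simply be dropped: if $A_c=2$, $A_o=0$, $\lambda=1$ and $h\equiv\thr$, then never transmitting is stabilizing and $g$ is not.

We follow \cite{Watkins} in comparing policies path by path, with channel outcomes indexed by attempt number. Let $N_u(t)$ count the attempts made by policy $u$ in slots $0,\dots,t-1$. The comparison underlying \cite[Lemma~1]{Watkins} is the following.

\begin{lem}[Greedy Maximizes Attempts]
\label{lem:greedy}
For a common harvest sequence and a common initial battery level, every causal policy $u$ satisfies $N_u(t)\le N_g(t)$ for all $t$.
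\end{lem}

\begin{pf}
Given in Appendix~\ref{app:greedy}.
\end{pf}

Our proof of the lemma is a monotone recursion for cumulative quantities, in the spirit of the analysis of greedy shapers in network calculus \cite{LeBoudec}.

We now prove Theorem~\ref{thm:greedy}. One direction holds because $g$ is causal. If $|A_o|<|A_c|<1$, then $\T\Id\preceq a^2\Id$ with $a<1$. A multiple of $\Id$ then attains $-D$ in \eqref{eq:sdp}, so $g$ is stabilizing. It remains to treat $|A_c|\le|A_o|$, assuming that a causal policy $u$ satisfies \eqref{eq:stable}.

Run $u$ and $g$ from the same fixed $Y(0)$ and from $x(0)=r>0$, with the same latent path. Let the $k$th attempt of either policy be decided by the $k$th entry of one independent i.i.d.\ Bernoulli$(\lambda)$ sequence. Each attempt reads an entry its policy has not yet seen, so both systems have the correct law.

Let $K_u(t)$ count the successes before time $t$. The product of the gains up to that time is $\Phi_u(t)\triangleq A_c^{K_u(t)}A_o^{t-K_u(t)}$, with $0^0=1$. Lemma~\ref{lem:greedy} gives $K_u(t)\le K_g(t)$, and hence
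\begin{equation*}
r|\Phi_g(t)|\le r|\Phi_u(t)|\le|x_u(t)|+Z_t,
\end{equation*}
where $x_u$ is the state under $u$ and $Z_t\triangleq\sum_{j=0}^{t-1}a^{t-1-j}|\omega(j)|$. This bound holds on every path, even if $u$ reacts to the disturbances. Squaring and using \eqref{eq:stable},
\begin{equation*}
\E[\Phi_g(t)^2]\le2\alpha\xi^t+\frac{2\big(M\Tr(W)+\E[Z_t^2]\big)}{r^2}.
\end{equation*}
The laws of $\Phi_g(t)$ and $Z_t$ do not depend on $r$. Letting $r\to\infty$ gives $\E[\Phi_g(t)^2]\le2\alpha\xi^t$ from every $Y(0)$. By conditioning on the initial pair, the undisturbed plant is stable under $g$. Corollary~\ref{cor:noise}, applied to the memoryless policy $g$, finishes the proof. \fin

\section{Examples}
\label{sec:examples}

Two examples justify our conventions in Theorem~\ref{thm:main}. Both have $n=1$, $A_c=0$, $A_o=2$, $\lambda=1$, $\thr=1$ and $\Bcap=0$.

\subsection{A Randomized Transmission Policy}
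\label{subsec:random}

Take one latent state, with $h=1$. Let the sensor transmit surely when $F(t)=0$, and with probability $1/2$ when $F(t)=1$. The loop is never open twice in a row, so
\begin{equation*}
x(t)=\omega(t-1)+A_{S(t-1)}\,\omega(t-2),\qquad t\ge2.
\end{equation*}
The system is stable, with $\alpha=8$, $\xi=1/2$ and $M=5$.

Let $s$ be the mode with $f=1$ and $\gamma=0$. Formula \eqref{eq:psi} gives $\psi(s|s)=0$. Using the unconditioned law $u(\eps|y)$ in place of $u_s^\eps$ would give $1/4$ instead. The constraint at $s$ would then force $v\ge4\cdot\frac14R_s-R_s=0$, and the test would reject a stable system.

\subsection{A Source with a Transient State}
\label{subsec:transient}

Take the greedy policy and two latent states, with $h(1)=0$ and $h(2)=1$. State $2$ is absorbing, and state $1$ persists with probability $1/4$. From $L(0)=2$ we have $x(t)=\omega(t-1)$ for $t\ge1$, so \eqref{eq:stable} holds for this start. From $L(0)=1$, the first $t$ slots are all open with probability $4^{1-t}$, and otherwise $x(t)=\omega(t-1)$. For deterministic $x(0)$ and $t\ge1$, this gives
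\begin{equation*}
\E[x(t)^2]=4x(0)^2+W+\tfrac43(1-4^{1-t})W,
\end{equation*}
which violates \eqref{eq:stable} for large $t$ and $x(0)$. Thus stability from a single initial sensor state does not imply that the test is passed.

In this example the second moment is bounded from every initial condition, yet the undisturbed second moment does not decay from $L(0)=1$. The converse argument in \cite[Appendix~A]{Watkins} retains only boundedness from \eqref{eq:stable}, and so cannot establish decay in general. Its conclusion is nevertheless correct, by Corollary~\ref{cor:noise}. The additional fact our proof uses is that the term $M\Tr(W)$ does not grow with $x(0)$.

\section{Conclusions and Future Work}
\label{sec:conclusion}

For memoryless policies, both directions of the stability test of \cite{Watkins} follow from the one-step inequality \eqref{eq:step}. The proof needs no auxiliary plant, spectral radius, classification of modes or nondegeneracy of the noise. It does rely on the mode evolving without reference to the plant state. Whether a comparably simple test exists for useful classes of policies that observe a nonscalar plant is a natural further question.

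\appendix

\subsection{Proof of Proposition~\ref{prop:step}}
\label{app:step}

Condition on everything that precedes the choice of $\Energy(t)$. This fixes $x(t)$, the earlier modes, and $Y(t)=y$. The conditional probability that $\Energy(t)=\eps$ and $\gamma(t)=\gamma$ is $u(\eps|y)\kappa(\gamma|\eps)$. Hence, given also $\gamma(t)$, the energy has law $u_s^\eps$ with $s=S(t)$. The independent latent transition and \eqref{eq:battery} then give $Y(t+1)$ the law $p(\cdot|s)$, and $\gamma(t+1)$ is drawn from $q(\cdot|Y(t+1))$. So $S(t+1)$ has conditional law $\psi(\cdot|S(t))$.

By induction, $x(t)$ is square integrable. Substitute $x(t+1)=A_{S(t)}x(t)+\omega(t)$ into $V_{t+1}(R)$. The cross term vanishes, because $\omega(t)$ has mean zero and is independent of $(x(t),S(t),S(t+1))$. Averaging over $S(t+1)$ in the term quadratic in $x(t)$ yields
\begin{equation*}
V_{t+1}(R)=V_t(\T R)+\E\big[\omega(t)^TR_{S(t+1)}\,\omega(t)\big].
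\end{equation*}
The last term lies between $0$ and $c\Tr(W)$. \fin

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Sufficiency.} If the optimal value is $-D$, there are $R\succeq0$ and $\delta>0$ with $\T R\preceq R-\delta\Id$. Since $\T R\succeq0$, we have $R\succeq\delta\Id$. Choose $c>\delta$ with $R\preceq c\Id$, and put $\xi=1-\delta/c\in(0,1)$. Then $\T R\preceq\xi R$, so the right half of \eqref{eq:step} gives $V_{t+1}(R)\le\xi V_t(R)+c\Tr(W)$. Iterating,
\begin{equation*}
\delta\,\E\|x(t)\|^2\le V_t(R)\le c\,\xi^t\,\E\|x(0)\|^2+\frac{c\Tr(W)}{1-\xi}.
\end{equation*}
This is \eqref{eq:stable}, with $\alpha=c/\delta$ and $M=\alpha/(1-\xi)$.

\emph{Necessity.} Suppose that \eqref{eq:stable} holds. Choose an integer $m\ge1$ and a radius $r>0$ with
\begin{equation*}
\alpha\xi^ma^2\le\tfrac14,\qquad M\Tr(W)\le\tfrac14r^2.
\end{equation*}
Fix any $s\in\Modes$ and any $z$ with $\|z\|=r$. Start the system at $x(0)=A_sz$, with $Y(0)$ drawn from $p(\cdot|s)$. Then $S(0)$ has law $\psi(\cdot|s)$, so $V_0(Q)=z^T(\T Q)_sz$ for every family $Q$. Applying the left half of \eqref{eq:step} $m$ times, and then \eqref{eq:stable},
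\begin{equation*}
\begin{aligned}
z^T(\T^{m+1}\Id)_sz&=V_0(\T^m\Id)\le V_m(\Id)\\
&\le\alpha\xi^ma^2r^2+M\Tr(W)\le\tfrac12\|z\|^2.
\end{aligned}
\end{equation*}
As $s$ and the direction of $z$ are arbitrary, $\T^{m+1}\Id\preceq\frac12\Id$. The family $R\triangleq2D\sum_{k=0}^{m}\T^k\Id\succeq2D\Id$ therefore satisfies
\begin{equation*}
\T R-R=2D(\T^{m+1}\Id-\Id)\preceq-D\Id,
\end{equation*}
and \eqref{eq:sdp} attains its lower bound $-D$. \fin

\subsection{Proof of Lemma~\ref{lem:greedy}}
\label{app:greedy}

For any policy, write $N=N_u$ and let $C(t)\triangleq B(t)+\thr N(t)$, the energy that is stored or has been usefully spent. An attempt requires $B(t)+H(t)\ge\thr$ and costs at least $\thr$. Together with \eqref{eq:battery}, these two facts give
\begin{equation*}
\begin{aligned}
N(t+1)&\le\min\big\{N(t)+1,\ \lfloor(C(t)+H(t))/\thr\rfloor\big\},\\
C(t+1)&\le\min\big\{C(t)+H(t),\ \Bcap+\thr N(t+1)\big\}.
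\end{aligned}
\end{equation*}
The greedy policy attains equality in both lines. The right sides are nondecreasing in $N$ and $C$, and all policies start from $(N,C)=(0,B(0))$. By induction on $t$, using the first line and then the second, $N_u(t)\le N_g(t)$ and $C_u(t)\le C_g(t)$. \fin

\end{document}
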